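# The Exact Rate of Gaussian Approximation in Vapnik-Červonenkis Classes of Index d ≥ 2

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For every countable Vapnik-Červonenkis class of index $d\ge2$ and every law, the empirical process can be coupled with its Gaussian limit with uniform error $O(n^{-1/(2d)})$. There is no logarithmic factor, the constant depends only on $d$, and one construction gives an exponential bound for all $n$. Half-spaces show that this order cannot be improved over the classes of index $d$.

Keywords and phrases. Empirical process, strong approximation, exponential bound, Vapnik-Červonenkis class, discrepancy, barrier function.

AMS subject classifications. Primary 60F17; secondary 60G15, 60E15, 11K38.

## 1. Introduction

Take independent observations $X_1,X_2,\dots$ from a law $P$ on $(\Omega,\mathscr A)$, and put
$$\nu_n=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P).$$
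Let $G_P$ be the centered Gaussian process with covariance $P(C\cap C')-P(C)P(C')$. Write $\|\cdot\|_{\mathscr C}$ for the supremum norm over a class $\mathscr C\subset\mathscr A$. To avoid questions of measurability, all classes will be countable. The index $S(\mathscr C)$ is the largest size of a finite set all of whose subsets are traces of members of $\mathscr C$.

When the index is finite, $\nu_n$ converges in law to $G_P$ (Dudley, 1978). Smith (1987) used this limit, and a computation for $G_P$ on a tree, to show that no bound $\beta e^{-2M^2}$ with a fixed $\beta$ holds for the tail of $\|\nu_n\|_{\mathscr C}$ over all classes of index 1. To use Gaussian computations at a given sample size, one wants versions of the two processes for which
$$\|\nu_n-G_P\|_{\mathscr C}\le r_n \tag{1.1}$$
outside an event of very small probability.

For intervals of the line, Komlós, Major and Tusnády (1975) found the exact order $r_n=n^{-1/2}\log n$. For arbitrary classes of finite index, Dudley and Philipp (1983) obtained a polynomial rate. The bound of Berthet and Mason (2006) is $n^{-1/(2+10d)}$ for index $d$, up to logarithms. Cattaneo, Masini and Underwood (2026) treat such classes by higher-order couplings. Approximating only the supremum is a different problem, studied by Chernozhukov, Chetverikov and Kato (2014).

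More is known under geometric assumptions (Massart, 1989; Koltchinskii, 1994; Rio, 1994). For Vapnik-Červonenkis classes of bounded perimeter in the $d$-dimensional cube, with $d\ge2$ and a positive continuous density, Rio's rate is $n^{-1/(2d)}(\log n)^{1/2}$. Beck (1985) showed that this power of $n$ is the right one for balls. Rates without logarithms were recently obtained for certain classes of smooth functions (arXiv:2612.19842). We know of no such result for half-planes.

What is the exact order of $r_n$ when only the index is given? We shall prove the following.

(1.2) *Let $d\ge2$ and $S(\mathscr C)\le d$. For every $P$, the $X_i$ can be defined together with independent copies $G_i$ of $G_P$ so that, for all $n\ge1$ and $M\ge1$,*
$$\Pr\Big\{\max_{m\le n}\Big\|\sum_{i\le m}(\delta_{X_i}-P-G_i)\Big\|_{\mathscr C}>KM\,n^{\frac12-\frac1{2d}}\Big\}\le\exp\big(-Mn^{1/(200d)}\big),$$
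*where $K$ depends only on $d$.*

Thus (1.1) holds almost surely for all large $n$ with $r_n=Kn^{-1/(2d)}$, the Gaussian process being $n^{-1/2}\sum_{i\le n}G_i$.

(1.3) *For every integer $d\ge2$ there are a class of index $d$, a law $P$ and $c_0>0$ such that, under any couplings, $\|\nu_n-G_P\|_{\mathscr C}\ge c_0n^{-1/(2d)}$ with probability tending to one.*

The upper bound is the main result. The lower bound adapts known arguments. Individual classes may admit faster rates, and we do not determine the rate for index 1 (see Remark 3.6).

The order in (1.2) is that of Matoušek's (1995) tight bound for discrepancy. There one needs a single good choice of signs. A coupling must reproduce both laws exactly, so it cannot discard the rare sets with large fluctuations that cause the factor $(\log n)^{1/2}$. We build the two processes together in continuous time and reduce the variance of the error on the sets where it is currently largest. These sets depend on the sample. The central step, Lemma 2.6, therefore works for every choice of them at once.

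Several tools are borrowed. Martingale embeddings were used for Gaussian approximation by Eldan, Mikulincer and Zhai (2020). Our barrier is of the kind used in discrepancy theory by Bansal, Laddha and Vempala (2022) and Pesenti and Vladu (2023). Lemma 2.3 is a one-sided form of the argument of Batson, Spielman and Srivastava (2012). The final dyadic scheme follows Komlós, Major and Tusnády.

## 2. A Coupling in $\mathbb R^n$

Fix real numbers $d\ge2$ and $A\ge1$. A class of real functions has *type $(A,d)$* if, for every finitely supported probability $Q$, any $k\ge2$ members of the class include two with
$$Q(f-g)^2\le Ak^{-1/d}. \tag{2.1}$$
We regard a subset of $\mathbb R^n$ as a class of functions on $\{1,\dots,n\}$.

**Remark 2.1.** By Haussler (1995), a class of index $d$ contains at most $e(d+1)(2e/\delta)^d$ sets whose mutual distances $Q(C\triangle C')$ exceed $\delta\in(0,1]$. Hence the indicators of a class of index at most $d$ have type $(30,d)$.

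**Remark 2.2.** The type is inherited by the set of vectors $(f(y_1),\dots,f(y_n))$, for any points $y_i$. If a finite $T\subset[-1,1]^n$ has type $(A,d)$, then $T\cup(-T)$ has type $(8A,d)$.

Let $J$ be a set of $m$ coordinates. List $T$ greedily, each point being farthest from its predecessors in the Euclidean norm of $\mathbb R^J$. The first $l+1$ points are separated by at least the covering radius of the first $l$. So, by (2.1), every point of $T$ is within squared distance $Aml^{-1/d}$ of one of the first $l$, in that norm.

We use the constants
$$\alpha=\frac12-\frac1{2d},\qquad \beta=\frac1{50d},\qquad \gamma=5\beta,\qquad c=\frac\beta4,\qquad \kappa=\frac1d+\gamma\le\frac{11}{20},$$
and put
$$\sigma=n^\alpha,\qquad b_p(n)=n^\alpha+p\,n^{\alpha-c}.$$
Fix also $L\ge1$. The letter $K$ denotes constants depending only on $A,d,L$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the order on symmetric matrices. A scalar in a matrix formula is a multiple of the identity. A vector $D$ is identified with the corresponding diagonal matrix. A random vector $D$ is *$L$-subgaussian* if $Ee^{\langle y,D\rangle}\le e^{L^2|y|^2/2}$ for all $y$.

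For the rest of this section, $T\subset[-1,1]^n$ is finite, nonempty and of type $(A,d)$, and $\|z\|_T=\max_{t\in T}|\langle t,z\rangle|$. By Remark 2.2 we may assume $T=-T$.

List $T$ greedily in $\mathbb R^n$. Let $T_j$ consist of the first $n2^j$ points, stopping at the first $j\ge0$ for which $T_j=T$. The *links* of level 0 are the points of $T_0$. The links of level $j\ge1$ are the vectors $t-t'$, one for each $t\in T_j$, where $t'$ is a nearest point of $T_{j-1}$. Links are counted with their labels, and $j(u)$ denotes the level of $u$.

There are at most $n2^j$ links of level $j$, their entries lie in $[-2,2]$, and every $t\in T$ is a sum of one link from each level. Also,
$$|u|^2\le2A\sigma^22^{-j(u)/d}\qquad\text{if }j(u)\ge1. \tag{2.2}$$

For $V\succeq0$ and $\lambda>0$ put
$$R_\lambda(V)=V(V+\lambda)^{-1}=1-\lambda(V+\lambda)^{-1}.$$
This matrix increases with $V$ and decreases with $\lambda$. It satisfies $0\preceq R_\lambda(V)\preceq1$ and $R_\lambda(V)\preceq V/\lambda$. Let $V=\sum a_uuu^{\mathsf T}$ with $a_u\ge0$, and let $F$ be a subspace of $\mathbb R^J$. Using the first bound on $F$ and the second on its orthogonal complement in $\mathbb R^J$, we get
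$$\sum_{i\in J}R_\lambda(V)_{ii}\le\dim F+\lambda^{-1}\sum_u a_u\operatorname{dist}(u|_J,F)^2. \tag{2.3}$$

The first lemma bounds a second moment matrix by one with few terms.

**Lemma 2.3.** Let $v$ be a random vector with finitely many values, and let $N=Evv^{\mathsf T}$. Suppose $\operatorname{tr}R_\lambda(N)\le l$, where $l$ is a positive integer. Then there are values $v_1,\dots,v_{6l}$ of $v$ such that
$$N\preceq\lambda+l^{-1}\sum_i v_iv_i^{\mathsf T}.$$

*Proof.* We start with $Y=N+\lambda$ and maintain the conditions $Y\succ0$ and $\operatorname{tr}(NY^{-1})\le l$. They imply $N\preceq lY$. Hence $Y'=Y-N/(3l)$ satisfies $Y'\succeq\frac23Y$. Put $\theta=\operatorname{tr}(NY'^{-1}NY'^{-1})$. By convexity,
$$\operatorname{tr}(NY'^{-1})\le\operatorname{tr}(NY^{-1})+\theta/(3l).$$
By the Sherman–Morrison formula, adding $vv^{\mathsf T}/l$ to $Y'$ lowers the left side by
$$\frac{v^{\mathsf T}Y'^{-1}NY'^{-1}v}{l+v^{\mathsf T}Y'^{-1}v}.$$
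The numerator has mean $\theta$ and the denominator has mean at most $5l/2$. So the ratio is at least $\theta/(3l)$ for some value of $v$, and $Y'+vv^{\mathsf T}/l$ again satisfies both conditions. After $6l$ steps the matrix is $\lambda-N+l^{-1}\sum v_iv_i^{\mathsf T}\succ0$. □

In the remainder of this section, $k$ and $r$ range over the powers of 2 in $[1,n]$ unless stated otherwise. Put
$$\lambda_k=\frac{\sigma^2}{k}\Big(\frac nk\Big)^{\kappa}=\Big(\frac nk\Big)^{\gamma}nk^{-1-1/d}.$$
Let $\mathscr V_k$ be the set of matrices
$$V=\sum_{r\le k}\frac1r\Big(\frac nr\Big)^\gamma\sum_{u\in\mathscr L_r}uu^{\mathsf T}, \tag{2.4}$$
where each $\mathscr L_r$ is a multiset of at most $26r$ links satisfying $2^{j(u)}\le2n/r$. At most $4n^2/r$ links are available for $\mathscr L_r$, so it can be chosen in at most $(en/r)^{52r}$ ways. Therefore
$$\log|\mathscr V_k|\le208\,k\log(en/k). \tag{2.5}$$

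**Lemma 2.4.** If $V\in\mathscr V_k$ and $J$ is a set of $m$ coordinates, then
$$\sum_{i\in J}R_{\lambda_k}(V)_{ii}\le Kk(m/n)^{3/5}.$$

*Proof.* Put $x=k(m/n)^{1/(1+\kappa)}$. Since $1/(1+\kappa)>3/5$, it suffices to prove the bound $Kx$.

If $x<1$, take $F=\{0\}$ in (2.3). The result is at most $Kn^\gamma m/\lambda_k=Kx^{1+\kappa}\le Kx$.

If $x\ge1$, let $F$ be spanned by the restrictions to $J$ of the links in the $\mathscr L_r$ with $r\le x$, and of the first $\lceil x\rceil$ points in the greedy list for $J$. Then $\dim F\le Kx$. The restriction of every link is within squared distance $4Amx^{-1/d}$ of $F$. The last term of (2.3) is thus at most
$$K\lambda_k^{-1}(n/x)^\gamma mx^{-1/d}=Kk^{1+\kappa}(m/n)x^{-\kappa}=Kx.\qquad\square$$

**Lemma 2.5.** There is a continuous function $\Xi:\mathbb R^n\to[0,\infty)$ with the following properties.

(a) $Ee^{\Xi(D)}\le2$ for every $L$-subgaussian $D$.

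(b) For every $D\in[-L,L]^n$, every $k$, and every $R=R_{\lambda_k}(V)$ with $V\in\mathscr V_k$,
$$\operatorname{tr}(RDRD)\le K(k/n)^{3/5}\big(k\log(en/k)+\Xi(D)\big).$$

*Proof.* Note that $\operatorname{tr}(RDRD)=\|R^{1/2}DR^{1/2}\|_{HS}^2$ and that, because $R\preceq1$,
$$\operatorname{tr}(RDRD)\le\sum_iR_{ii}D_i^2. \tag{2.6}$$
Let $J$ index the $k$ largest diagonal entries of $R$. By Lemma 2.4 their sum is at most $k\ell_k$, where $\ell_k=K(k/n)^{3/5}$. Hence $R_{ii}\le\ell_k$ off $J$. Split $D$ into its parts on and off $J$. By (2.6) the first part contributes at most $L^2k\ell_k$.

The second part contributes the nonnegative quadratic form
$$q_V(D)=\sum_{i,i'\notin J}R_{ii'}^2D_iD_{i'}.$$
Its eigenvalues $\rho_i$ are at most $\ell_k$, by (2.6). Their sum is at most $\ell_k\operatorname{tr}R\le Kk\ell_k$. For $L$-subgaussian $D$, use the identity $e^{|y|^2/2}=Ee^{\langle g,y\rangle}$, with $g$ standard normal, and integrate in $D$ first. This gives
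$$E\exp\frac{q_V(D)}{4L^2\ell_k}\le\prod_i\Big(1-\frac{\rho_i}{2\ell_k}\Big)^{-1/2}\le e^{Kk}.$$
Define
$$\Xi(D)=\max_k\max_{V\in\mathscr V_k}\Big(\frac{q_V(D)}{4L^2\ell_k}-K_1k\log\frac{en}k\Big)_+.$$
By (2.5), property (a) holds when $K_1$ is large enough. Property (b) follows from the triangle inequality for the two parts. □

For a probability vector $w$ on the links, put
$$H_w=\sum_uw_u(nw_u)^\beta2^{4\beta j(u)}uu^{\mathsf T},\qquad \bar u_w=\sum_uw_u2^{\beta j(u)}u,$$
$$U_w=H_w+n^c\,\bar u_w\bar u_w^{\mathsf T}+n^{-2}.$$
The vector $\bar u_w$ will be the gradient of our barrier, and $H_w$ will control its Hessian. In the next lemma $w$ may depend on $D$ in any way.

**Lemma 2.6.** For every $w$ and every $D\in[-L,L]^n$, there is a matrix $\Theta$ with $\Theta+\Theta^{\mathsf T}=D$ and
$$\operatorname{tr}(\Theta U_w\Theta^{\mathsf T})\le K\sigma^2\big(1+n^{-c}\Xi(D)\big). \tag{2.7}$$

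*Proof.* In the first three steps we prove (2.7) with $H_w$ in place of $U_w$, together with the bound $\|\Theta\|_{op}\le K\log(2n)$.

*Step 1: a sparse bound at each scale.* Call $u$ *kept at scale $k$* if $2^{j(u)}\le\max(n/k,nw_u)$. Let $H^{(k)}$ be the part of $H_w$ coming from these links. It decreases as $k$ increases.

A link that is not kept has $2^{j(u)}>n/k\ge1$ and coefficient at most $w_u2^{\gamma j(u)}$. By (2.2),
$$\operatorname{tr}(H_w-H^{(k)})\le K\sigma^2(k/n)^{1/d-\gamma}. \tag{2.8}$$

A kept link has coefficient at most $w_u\max(n/k,nw_u)^\gamma$. If $w_u>1/k$, then $1/r<w_u\le2/r$ for some $r\le k$. For each $r$ there are fewer than $r$ such links. They satisfy $2^{j(u)}\le2n/r$ and have coefficients at most $4r^{-1}(n/r)^\gamma$.

The remaining kept links satisfy $2^{j(u)}\le n/k$. Their contribution is at most
$$N=(n/k)^\gamma\sum w_uuu^{\mathsf T},$$
where the sum runs over these links. Apply (2.3) with $J=\{1,\dots,n\}$ and with $F$ spanned by the first $k$ points of $T$. This gives $\operatorname{tr}R_{4A\lambda_k}(N)\le2k$. Now apply Lemma 2.3 to the vector that equals $(n/k)^{\gamma/2}u$ with probability $w_u$ for these links, and is zero otherwise. It selects at most $12k$ of them.

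Together, the two groups give a matrix $V_k$ of the form (2.4), with at most $13r$ links in each $\mathscr L_r$, such that
$$H^{(k)}\preceq K(V_k+\lambda_k). \tag{2.9}$$
Put $V_{1/2}=0$, and define $\lambda_{1/2}$ by the same formula as the other $\lambda_k$. Then for every $k$ we also have
$$H^{(k)}\preceq K(V_{k/2}+\lambda_{k/2}). \tag{2.10}$$
For $k\ge2$ this follows from $H^{(k)}\preceq H^{(k/2)}$. For $k=1$ it follows from $\operatorname{tr}H^{(1)}\le4n^{1+\gamma}=4\lambda_1$.

*Step 2: the matrix.* Let $k_*$ be the largest scale. Put $R_k=R_{\lambda_k}(V_k)$ for $k=\frac12,1,2,\dots,k_*$, and put $R_{2k_*}=1$. Define
$$\Theta=\sum_{k=1,2,4,\dots,2k_*}\Theta_k,\qquad\Theta_k=\tfrac12(R_k+R_{k/2})\,D\,(R_k-R_{k/2}).$$
Since $\Theta_k+\Theta_k^{\mathsf T}=R_kDR_k-R_{k/2}DR_{k/2}$, the sum telescopes to $\Theta+\Theta^{\mathsf T}=D$. Also $\|\Theta_k\|_{op}\le L$, which gives the bound on $\|\Theta\|_{op}$.

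*Step 3: the cost of each scale.* Fix $k\le k_*$. Put $V=V_k+V_{k/2}\in\mathscr V_k$ and $R=R_{\lambda_k}(V)$. We claim that
$$(R_k-R_{k/2})H^{(k)}(R_k-R_{k/2})\preceq K\lambda_kR. \tag{2.11}$$
For $h\in\{k/2,k\}$ we have $\lambda_k\le\lambda_h\le4\lambda_k$. So (2.9) and (2.10) give
$$(1-R_h)H^{(k)}(1-R_h)\preceq K\lambda_k,\qquad R_hH^{(k)}R_h\preceq KV_h\preceq KV.$$
Given $y$, put $y_1=Ry$ and $y_2=y-y_1$. Then
$$(R_k-R_{k/2})y=(1-R_{k/2})y_1-(1-R_k)y_1+R_ky_2-R_{k/2}y_2.$$
The quadratic form of $H^{(k)}$ at this vector is therefore at most
$$K\big(\lambda_k|y_1|^2+\langle y_2,Vy_2\rangle\big)=K\lambda_k\langle y,Ry\rangle.$$
This proves (2.11).

By monotonicity $R_k\preceq R$ and $R_{k/2}\preceq R$, so $\big(\tfrac12(R_k+R_{k/2})\big)^2\preceq R$. Combining this with (2.11), Lemma 2.5 and $\frac35-\kappa\ge\frac1{20}$, we obtain
$$\operatorname{tr}(\Theta_kH^{(k)}\Theta_k^{\mathsf T})\le K\lambda_k\operatorname{tr}(RDRD)\le K\sigma^2\Big(\frac kn\Big)^{1/20}\Big(\log\frac{en}k+\frac{\Xi(D)}k\Big).$$
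The links not kept add at most $L^2$ times the right side of (2.8).

For the last matrix $\Theta_{2k_*}$, use $(1-R_{k_*})H^{(k_*)}(1-R_{k_*})\preceq K\lambda_{k_*}$ and (2.8). They give
$$\operatorname{tr}(\Theta_{2k_*}H_w\Theta_{2k_*}^{\mathsf T})\le Kn\lambda_{k_*}+K\sigma^2\le K\sigma^2.$$
Summing the square roots of these bounds over the scales yields
$$\|\Theta H_w^{1/2}\|_{HS}\le K\sigma\big(1+n^{-1/40}\,\Xi(D)^{1/2}\big).$$
Since $c\le1/20$, this is (2.7) for $H_w$.

*Step 4: the gradient.* We use Maurey's sampling argument. Let $w'$ be the empirical distribution of $\lceil n^{3/4}\rceil$ independent draws from $w$. Since $2^{2\beta j(u)}|u|^2\le Kn$, some outcome satisfies $|\bar u_w-\bar u_{w'}|^2\le Kn^{1/4}$.

Every nonzero $w'_u$ is at least $n^{-3/4}/2$. By the Cauchy–Schwarz inequality, $n^c\bar u_{w'}\bar u_{w'}^{\mathsf T}\preceq2H_{w'}$. Moreover $H_w+H_{w'}\preceq4H_{w''}$, where $w''=(w+w')/2$. Take the matrix $\Theta$ constructed above for $w''$. Then
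$$\operatorname{tr}(\Theta U_w\Theta^{\mathsf T})\le K\operatorname{tr}(\Theta H_{w''}\Theta^{\mathsf T})+Kn^{c+1/4}\log^2(2n).$$
The last term is at most $K\sigma^2$, because $\sigma^2\ge n^{1/2}$. □

We can now construct the coupling.

**Theorem 2.7.** Let $T\subset[-1,1]^n$ be finite and of type $(A,d)$, with $d\ge2$. Let $(B,B')$ be a standard Brownian motion in $\mathbb R^n\times\mathbb R^n$ for a filtration $(\mathscr G_t)$. Let $q:[0,1]\to[0,L]$ be Borel. Let $D_t\in[-1,L]^n$ be progressively measurable and $L$-subgaussian for each $t$, and put $\Gamma_t=(1+D_t)^{1/2}$.

Then there is a standard $(\mathscr G_t)$-Brownian motion $W$ in $\mathbb R^n$ such that
$$Z_t=\int_0^t\sqrt{q(s)}\,(\Gamma_s\,dB_s-dW_s)$$
satisfies $\big\|\,\|Z_1\|_T\big\|_p\le Kb_p(n)$ for all $p\ge1$.

*Proof.* Put $\mu_u=4^{-j(u)}/n$, so that $\sum\mu_u\le2$. Put $y_u=2^{\beta j(u)}\langle u,z\rangle$, and define
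$$\Psi(z)=\max_w\Big\{\sum_uw_uy_u+\frac{\sigma}{1-\beta}\sum_u\mu_u^\beta w_u^{1-\beta}\Big\},$$
where $w$ runs over the probability vectors. Hölder's inequality gives $\Psi(0)\le2\sigma$. Also $\Psi(z)\ge\max_uy_u$. Summing over the levels and using $T=-T$, we get $\|z\|_T\le K\Psi(z)$.

The maximizer is
$$w_u(z)=\mu_u\Big(\frac{\sigma}{\tau-y_u}\Big)^{1/\beta},$$
where $\tau>\max_u y_u$ is determined by $\sum w_u=1$. It is smooth in $z$. Differentiation gives $dw_u=h_u(dy_u-d\tau)$, with $h_u=(\beta\sigma)^{-1}w_u(w_u/\mu_u)^\beta$. So the Hessian in the variables $y_u$ is $\operatorname{diag}(h)-hh^{\mathsf T}/\sum h_u$. It follows that
$$\nabla\Psi(z)=\bar u_{w(z)},\qquad0\preceq\nabla^2\Psi(z)\preceq(\beta\sigma)^{-1}H_{w(z)}. \tag{2.12}$$

Let $\Theta(z,D)$ minimize $\operatorname{tr}(\Theta U_{w(z)}\Theta^{\mathsf T})$ subject to $\Theta+\Theta^{\mathsf T}=D$. The matrices $U_w$ are bounded and uniformly positive definite. Hence the minimizer is unique, linear in $D$, smooth in $z$, and bounded for $D\in[-1,L]^n$. It satisfies (2.7). Since $\langle x,(1+\Theta)x\rangle\ge|x|^2/2$, the inverse of $1+\Theta$ has norm at most 2.

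With $\Theta=\Theta(Z_t,D_t)$, consider the equations
$$dW=(1+\Theta^{\mathsf T})^{-1}(\Gamma\,dB+\Theta^{\mathsf T}dB'),\qquad dZ=\sqrt q\,(\Gamma\,dB-dW),\qquad W_0=Z_0=0.$$
Their coefficients are bounded, and locally Lipschitz in $Z$ uniformly in time and in the sample point. They therefore have a strong solution. The identity
$$(1+\Theta^{\mathsf T})(1+\Theta)=\Gamma^2+\Theta^{\mathsf T}\Theta$$
and Lévy's criterion show that $W$ is a $(\mathscr G_t)$-Brownian motion. Rearranging the first equation gives
$$dZ=\sqrt q\;\Theta^{\mathsf T}(dW-dB').$$
Hence $d\langle Z\rangle\preceq4L\,\Theta^{\mathsf T}\Theta\,dt$.

Put $\Lambda=1+n^{-c}\int_0^1\Xi(D_t)\,dt$. By Lemma 2.5(a), $\|\Lambda\|_p\le1+Kpn^{-c}$. Itô's formula, (2.7) and (2.12) give
$$\Psi(Z_1)\le K\sigma\Lambda+\mathcal M_1,\qquad\langle\mathcal M\rangle_1\le K\sigma^2n^{-c}\Lambda,$$
where $\mathcal M$ is a continuous martingale starting at zero. For $p\ge2$, such a martingale satisfies $\|\mathcal M_1\|_p\le K\sqrt p\,\|\langle\mathcal M\rangle_1^{1/2}\|_p$ (Barlow and Yor, 1982). Therefore $\|\Psi(Z_1)\|_p\le K\sigma(1+pn^{-c})$. The case $p<2$ follows from $p=2$. □

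## 3. The Exact Rate when $S(\mathscr C)\ge2$

We say that a coupling has *error $Kb(n)$* if the relevant supremum norm of the difference has $L^p$ norm at most $Kb_p(n)$ for every $p\ge1$. Two couplings with a common marginal can be glued by making them conditionally independent given that variable. Their errors then add. From now on $L$ is an absolute constant.

**Lemma 3.1.** Let $T\subset[-1,1]^n$ be finite and of type $(A,d)$. A vector $\varepsilon$ of independent symmetric signs and a standard normal vector $g$ can be coupled with error $Kb(n)$ in $\|\cdot\|_T$.

*Proof.* Let $\eta$ be the equal mixture of the sign law and $N(0,1)$. We first couple $\eta^{\otimes n}$ with $g$.

Let $\varphi$ be the nondecreasing function carrying $N(0,1)$ to $\eta$. It is continuous and odd, and it is constant on two intervals. Elsewhere $\varphi'(x)=2\phi(x)/\phi(\varphi(x))$, where $\phi$ is the normal density. For large $x$ the normal tail at $\varphi(x)$ is twice the tail at $x$, so Mills' ratio gives $\varphi'(x)\to1$. Thus $\varphi$ is Lipschitz.

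For each coordinate of $B$,
$$\varphi(B_1^i)=\int_0^1a_t^i\,dB_t^i,\qquad a_t^i=E[\varphi'(B_1^i)\mid B_t^i].$$
The function $q(t)=E(a_t^i)^2$ is bounded, is at least $(E\varphi'(B_1^i))^2>0$, and has integral 1. For each $t$ the variables $D_t^i=(a_t^i)^2/q(t)-1$ are independent, centered and uniformly bounded. So $D_t$ is subgaussian. Theorem 2.7 now couples $\eta^{\otimes n}$ with the standard normal vector $\int_0^1\sqrt q\,dW$, with error $K_0b(n)$, say.

Next, every coupling of $\varepsilon$ and $g$ in dimension $m$ satisfies
$$\big\|\,\|\varepsilon-g\|_T\big\|_p\le K(m+\sqrt{mp}). \tag{3.1}$$
Let $K_1$ be the infimum of the constants for which the lemma holds in all dimensions $m\le n$. It is finite by (3.1). Take $K_2>K_1$.

In dimension $m\le n$, choose a uniformly random subset $J$ of the coordinates. Given $J$, couple the signs on $J$ with normal variables, with error $K_2b(|J|)$, and keep the other signs. The resulting vector has law $\eta^{\otimes m}$. Couple it with $g$ as above.

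There is an absolute $\delta>0$ such that $\big\||J|\big\|_p\le3m/4$ for $1\le p\le\delta m$. For these $p$ the total error is at most
$$\big(K_0+(3/4)^{\alpha-c}K_2\big)b_p(m).$$For $p>\delta m$, (3.1) bounds it by $Kb_p(m)$. Hence $K_1\le\max\big(K,\,K_0+(3/4)^{\alpha-c}K_1\big)$, which bounds $K_1$ independently of $n$. □

**Lemma 3.2.** Let $Y=(Y_1,Y_2,\dots)$ be i.i.d. with law $Q$ on a finite set. Let $\mathscr H$ be a finite class of $[-1,1]$-valued functions of type $(A,d)$. Let $g_i$ be independent standard normal variables, independent of $Y$.

Then $\big(\sum_{i\le n}g_ih(Y_i)\big)_{h\in\mathscr H}$ can be coupled with $\sqrt n\,G$ with error $Kb(n)$. Here $G$ is centered Gaussian with covariance $Q(hh')$, and $G$ is independent of $Y$.

*Proof.* Let $\mathscr N_m(Y)$ be the conditional law of $m^{-1/2}\sum_{i\le m}g_ih(Y_i)$ given $Y$.

Obtain $Y$ from an i.i.d. sequence $Y^*$ by exchanging the entries $i$ and $m+i$ whenever $\varepsilon_i=-1$, where $\varepsilon_1,\dots,\varepsilon_m$ are independent signs. Given $Y^*$, apply Theorem 2.7 to the vectors $(h(Y_i^*))_{i\le2m}$, with $q=1$ and with $D_t=(\varepsilon,-\varepsilon)$ known at time zero. Each of $B_1$ and $W_1$ is standard normal given $(Y^*,\varepsilon)$. After division by $\sqrt{2m}$, we obtain a conditional coupling of $\mathscr N_m(Y)$ and $\mathscr N_{2m}(Y)$. Its unconditional error is $Km^{-1/2}b(m)$.

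Glue these couplings, given $Y$, for $m=n,2n,4n,\dots$. Since $\alpha<1/2$, the errors sum to $Kn^{-1/2}b(n)$, and the coupled vectors converge almost surely. By the law of large numbers, $\mathscr N_m(Y)$ converges almost surely to the centered Gaussian law with covariance $Q(hh')$. This is the conditional law of the limit, and it does not depend on $Y$. □

**Lemma 3.3.** Let $\Omega$ be finite. Let $\mathscr F$ be a finite class of $[0,1]$-valued functions of type $(A,d)$. Let $N_n$ and $N_n'$ be the counting measures of two independent samples of size $n$ from $P$.

(a) $N_n-N_n'$ can be coupled with $\sqrt{2n}\,G_P$ with error $Kb(n)$, with $G_P$ independent of $N_n+N_n'$.

(b) $N_n-nP$ can be coupled with $\sqrt n\,G_P$ with error $Kb(n)$.

*Proof.* (a) Take $Q=P\times P$ and $h_f(x,x')=f(x)-f(x')$. These functions have type $(4A,d)$, and their covariance is twice that of $G_P$. Use independent signs $\varepsilon_i$ to assign the two members of each pair $Y_i$ to the two samples. Then $N_n+N_n'$ is a function of $Y$, and
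$$(N_n-N_n')f=\sum_{i\le n}\varepsilon_ih_f(Y_i).$$
Apply Lemma 3.1 given $Y$, and glue the result, given $Y$, to the coupling of Lemma 3.2.

(b) Put $N_{2n}=N_n+N_n'$. Then
$$N_n-nP=\tfrac12(N_{2n}-2nP)+\tfrac12(N_n-N_n').$$
Suppose $N_{2n}-2nP$ is coupled with $\sqrt{2n}\,G'$, where $G'$ is a copy of $G_P$, with $L^p$ error $e_p$. Glue this coupling to (a) over $N_{2n}$. The two Gaussian processes are then independent. We obtain a coupling for size $n$ with error at most $e_p/2+Kb_p(n)$.

Start at size $2^ln$ with any coupling. Because $\mathscr F$ is finite, its error is $O(2^{l/2})$ for fixed $p$ and $n$. After $l$ steps the error is at most
$$O(2^{-l/2})+K\sum_{i\ge0}2^{-i}b_p(2^in)\le O(2^{-l/2})+Kb_p(n).$$
A weak subsequential limit as $l\to\infty$ has the required error for every $p$. □

We now come to the main theorem. By Remark 2.1 it contains (1.2).

**Theorem 3.4.** Let $\mathscr F$ be a countable class of measurable $[0,1]$-valued functions of type $(A,d)$, where $d\ge2$. For every $P$, there is a probability space carrying i.i.d. $X_i$ with law $P$ and independent copies $G_i$ of $G_P$ such that, for all $n\ge1$ and $M\ge1$,
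$$\Pr\Big\{\max_{m\le n}\Big\|\sum_{i\le m}(\delta_{X_i}-P-G_i)\Big\|_{\mathscr F}>KMn^\alpha\Big\}\le e^{-Mn^c}. \tag{3.2}$$
The constant $K$ depends only on $A$ and $d$.

*Proof.* First let $\Omega$ and $\mathscr F$ be finite. We work independently on the blocks $\{1\}$ and $(2^{l-1},2^l]$, $l\ge1$.

On a block of length $s$, generate its counting measure and a Gaussian process $G$ by Lemma 3.3(b). Then split the block dyadically. Suppose the counting measure of a dyadic interval $I$ is known. Generate the counting measures of its halves $I',I''$ and a Gaussian process $G_I$ from their conditional law in Lemma 3.3(a), using fresh randomness.

The resulting observations are i.i.d. Each $G_I$ has the law of $G_P$ given everything constructed earlier. So $G$ and the $G_I$ are independent. Define the $G_i$ on the block by
$$\sum_iG_i=\sqrt s\,G,\qquad\sum_{i\in I'}G_i-\sum_{i\in I''}G_i=\sqrt{|I|}\,G_I.$$
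The Haar transformation is orthogonal, so the $G_i$ are independent copies of $G_P$.

Put $e_i=\delta_{X_i}-P-G_i$ and $\Delta_I=\sum_{I'}e_i-\sum_{I''}e_i$. Expand the indicator of an initial segment of the block in the Haar basis. There is at most one nonzero term at each depth, and its coefficient has modulus at most 1. Thus every partial sum in the block has norm at most
$$\Big\|\sum_ie_i\Big\|_{\mathscr F}+\sum_h\max_{|I|=s2^{-h}}\|\Delta_I\|_{\mathscr F}.$$
At depth $h$ there are $2^h$ intervals. Using moments of order $p+h$, we bound the $L^p$ norm of their maximum by
$$2Kb_{p+h}(s2^{-h})\le2K(1+h)2^{-h(\alpha-c)}b_p(s).$$
Sum over $h$, and then over the blocks that meet $[1,n]$. The maximum in (3.2) has $L^p$ norm at most $Kb_p(n)$. Markov's inequality with $p=Mn^c$ proves (3.2).

In general, take finite classes increasing to $\mathscr F$. Take also finitely supported laws on $\Omega$ whose images in $[0,1]^{\mathscr F}$ converge weakly to the image of $P$; almost every sequence of empirical measures will do. The means and covariances then converge.

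By tightness and a diagonal argument, the finite-dimensional laws of the coupled arrays $(f(X_i),G_i(f))$ converge along a subsequence. For each finite subclass, the event in (3.2) is defined by a strict inequality for a continuous function. Its probability bound therefore passes to the limit, and then to all of $\mathscr F$ by monotone convergence. Finally, generate $(G_i)$ from its regular conditional law given $(f(X_i))_{i,f}$, using an actual sample $(X_i)$ from $P$. □

It remains to prove (1.3). We combine the energy identity of Alexander (1990) with the positivity of the empirical measure. For earlier lower bounds of this kind, see Beck (1985) and arXiv:2612.19842.

**Theorem 3.5.** Let $d\ge2$ be an integer and let $P$ be Lebesgue measure on $[0,1]^d$. Let $\mathscr C$ consist of the sets
$$\{x:\ x_d\le a_0+a_1x_1+\dots+a_{d-1}x_{d-1}\}$$
with rational $a_i$. Then $S(\mathscr C)=d$. There is $c_0>0$ such that, for every sequence of couplings,
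$$\Pr\{\|\nu_n-G_P\|_{\mathscr C}\ge c_0n^{-1/(2d)}\}\to1.$$

*Proof.* Among any $d+1$ points, the vectors $(1,x_1,\dots,x_{d-1})$ satisfy a linear relation. The coefficients of the relation have both signs, and one of the two corresponding sign patterns cannot be a trace. On the other hand, $d$ points for which these vectors are independent are shattered. So $S(\mathscr C)=d$.

Let $C=\{x:\langle\theta,x\rangle\le\tau\}$, where $\theta$ is uniform on the sphere and $\tau$ is independent and uniform on $[-\sqrt d,\sqrt d]$. The probability that $C$ separates two points of the cube is proportional to their distance. Put $\psi_{y,s}(x)=\exp(-2|x-y|^2/s^2)$. For a finite signed measure $z$ of total mass zero on the cube,
$$E_C\,z(C)^2=c_1\int_0^\infty\!\!\int_{\mathbb R^d}z(\psi_{y,s})^2\,dy\,\frac{ds}{s^d}, \tag{3.3}$$
where $c_1>0$ depends only on $d$. Indeed, each side is a constant multiple of $-\iint|x-x'|\,dz(x)\,dz(x')$. For the right side this follows from
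$$\int\psi_{y,s}(x)\psi_{y,s}(x')\,dy=(\pi/4)^{d/2}s^de^{-|x-x'|^2/s^2},\qquad\int_0^\infty(1-e^{-a^2/s^2})\,ds=\sqrt\pi\,|a|.$$

Enlarging the probability space if necessary, write $G_P=\sum_lg_lf_lP$. Here the $g_l$ are independent standard normal variables and $(f_l)$ is an orthonormal basis of the mean-zero functions in $L^2(P)$. Apply (3.3) to each $f_lP$. It shows that the tails of this series have the same expected squared norm on the two sides, and on the left this tends to zero. Hence (3.3) holds almost surely for $z=\sqrt n(\nu_n-G_P)$.

Almost every $C$, or its complement, is an almost everywhere limit of members of $\mathscr C$. So the left side of (3.3) is almost surely at most $\|z\|_{\mathscr C}^2$.

Now restrict to $y\in[0,1]^d$ and $n^{-1/d}\le s\le2n^{-1/d}$. In this range $nP\psi_{y,s}\le K_0$, for a constant $K_0$ depending on $d$. For large $n$, the normal variable $\zeta_{y,s}=\sqrt n\,G_P(\psi_{y,s})$ has variance bounded below. Since the empirical measure is positive,
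$$\zeta_{y,s}\le-K_0-1\quad\text{implies}\quad z(\psi_{y,s})\ge1.$$
Let $\rho_n$ be the proportion of pairs $(y,s)$ in this range for which the first inequality holds. Then $E\rho_n\ge c_2>0$ for large $n$.

For distinct $y,y'$, the correlation of $\zeta_{y,s}$ and $\zeta_{y',s'}$ tends to zero, uniformly in $s$ and $s'$. By dominated convergence, $\operatorname{Var}\rho_n\to0$. Finally, (3.3) gives
$$n\|\nu_n-G_P\|_{\mathscr C}^2\ge c_12^{-d}n^{1-1/d}\rho_n,$$
and $\rho_n\ge c_2/2$ with probability tending to one. □

**Remark 3.6.** The rate $n^{-1/(2d)}$ fails for $d=1$, and Smith's class already shows this. Take the sets $A_1$ and $A_1\cup A_i$, where $P(A_1)=1/4$ and the other $A_i$ form a partition of the complement into $n$ parts of equal probability. The largest count in these parts has order $\log n/\log\log n$. The largest of the variables $\sqrt n\,G_P(A_i)$, $i\ge2$, has order $(\log n)^{1/2}$. So no coupling has error $O(n^{-1/2})$ over these classes.
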